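# Disturbance Rejection Control Barrier Functions Without Singularities: An Exact Criterion for Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract—** Reciprocal-compensated disturbance rejection control barrier functions (DRCBFs) enforce safety without a disturbance bound. Their controllers are singular on the boundary of the certified set and undefined beyond it. We determine when this singularity can be removed, for linear plants with one affine constraint, exact state measurement, unlimited input, and disturbance relative degree $r$ at most the input relative degree. A globally defined, locally Lipschitz static feedback can keep some initial state safe under all bounded disturbances if and only if $r\ge2$ and the disturbance cannot cancel every input. It can then have growth $O(\|x\|^\theta)$ if and only if $\theta>r/(r-1)$, and an integral test settles the borderline rates. Whenever these conditions hold, a smooth feedback also restores safety from every initial state by a prescribed time, whatever the disturbance size. For single-input minimum-phase plants with a strictly safe origin, the closed loop can in addition be made input-to-state stable.

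**Index Terms—** Control barrier function, unknown disturbance bound, singularity, fundamental limitation.

## I. Introduction

Control barrier functions (CBFs) turn a state constraint into a condition on the input [2], and high-order CBFs do so for any relative degree [3]. Under disturbances, the usual designs each give something up. Worst-case CBFs need a disturbance bound [4]. Input-to-state safe designs [5], recently extended to unmatched disturbances by backstepping [6], allow a violation that grows with the disturbance.

Wang, Xiao and Zhang [1] avoid both drawbacks with their reciprocal-compensated DRCBF (rDRCBF). It replaces the disturbance bound by terms that diverge at the boundary of the certified set. As Remark 5 of [1] points out, the controller is then defined only inside that set, so it loses the ability of the known-bound design to recover from unsafe states. Reciprocal resistance CBFs [7] and funnel controllers [8] have singularities of the same kind. In [7] the singularity is described as the cost of robustness, and the suggested regularization again uses a disturbance bound.

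The closest idea for removing a singularity is the barrier state of Almubarak, Sadegh and Theodorou [9], who generate the reciprocal barrier by an additional smooth differential equation. Its robustness to input disturbances is studied in [10]. Recovery by a deadline is obtained in [11] with a time-varying tube fitted to the initial state. To our knowledge, no earlier work determines which plants admit nonsingular controllers for disturbances of arbitrary size, whether an additional state is needed, or how fast the feedback must grow.

We answer these three questions for linear plants with one affine constraint and $r\le m$, where $m$ is the input relative degree. As in [1], the state is measured exactly and the input is unlimited. The contributions are the following.

1. We prove a lower bound for all nonsingular static feedbacks. If one of size $O(\|x\|\lambda(\|x\|))$, with $\lambda$ continuous and nondecreasing, keeps even one initial state safe, then some input direction lies outside the disturbance range and $\int^\infty\lambda^{1-r}<\infty$. We also show that neither example of [1] admits a safe nonsingular controller of any order.

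2. We attain this bound with a smooth static safety filter. Its invariant set contains any given compact set of strictly safe states, on which the nominal input is unchanged. The invariant set is reached from everywhere by a prescribed time. For single-input minimum-phase plants with a strictly safe origin, the design is also input-to-state stable (ISS).

3. We determine the least controller order. For $r\ge2$ it is zero or one, and for $r=1$ no order suffices. Additional states never relax the growth condition.

***Notations:*** Let $\mathbb N_{i:j}=\{i,\dots,j\}$, empty if $j<i$. Let $\langle x\rangle=(1+\|x\|^2)^{1/2}$ and $s^-=\max\{-s,0\}$. Smooth means $C^\infty$. The letter $C$ denotes a positive constant that may change between lines, and $X\lesssim Y$ means $X\le CY$.

## II. Preliminaries and Problem Formulation

### A. Relative Degrees and High-order Barrier Functions

Consider the plant and constraint
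$$\dot x=Ax+Bu+Hd,\qquad b(x)=cx+b_0\ge0,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^p$ and $d\in\mathbb R^q$. A *bounded disturbance* is a measurable signal with $\|d(t)\|\le\mathcal D$ for some finite $\mathcal D$, which the controller does not know.

**Definition 1.** The input relative degree (IRD) $m$ is the least $j\ge1$ with $cA^{j-1}B\ne0$. The disturbance relative degree (DRD) $r$ is the least $j\ge1$ with $cA^{j-1}H\ne0$.

Following [1], we assume throughout that $r\le m<\infty$. When $r>m$, an ordinary high-order CBF condition does not involve $d$.

For $\alpha>0$, put $c_j=c(A+\alpha I)^j$. The nominal high-order barrier functions are $\vartheta_j(x)=c_jx+\alpha^jb_0$. They satisfy $\vartheta_0=b$ and
$$\dot\vartheta_j=-\alpha\vartheta_j+\vartheta_{j+1}+c_jHd,\qquad j\in\mathbb N_{0:m-2},\tag{2}$$
where $c_jH=0$ for $j\le r-2$.

### B. Problem Formulation

**Definition 2.** A controller $u=k(x,z)$, $\dot z=a(x,z)$, with $z\in\mathbb R^\nu$, is *nonsingular* if $k$ and $a$ are locally Lipschitz on all of $\mathbb R^{n+\nu}$. Its *order* is $\nu$, and it is *static* if $\nu=0$. It *protects* an initial state if, for every bounded disturbance, the solution exists on $[0,\infty)$ and satisfies $b(x(t))\ge0$.

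**Definition 3.** A *gauge* is a continuous nondecreasing function $\lambda:[1,\infty)\to[1,\infty)$. A static feedback *has gauge* $\lambda$ if
$$\|k(x)\|\lesssim\langle x\rangle\,\lambda(\langle x\rangle),\qquad x\in\mathbb R^n.$$
For a dynamic controller, the same bound is required of $(k,a)$ as a function of $(x,z)$.

**Problem 1.** Given (1) and a gauge $\lambda$, decide whether a nonsingular controller with gauge $\lambda$ protects some initial state, and find the least possible order.

**Remark 1.** Every nonsingular controller has some gauge, so Problem 1 includes the question with no growth restriction. Asking for only one protected state makes the lower bounds as strong as possible.

## III. Limits of Nonsingular Control

### A. Motivating Example

Consider the cruise control model
$$\dot x_1=x_2,\qquad\dot x_2=x_3+d,\qquad\dot x_3=u,\qquad b=x_1.\tag{3}$$
Here $x_1$ is the spacing margin, $x_2$ the relative speed, $x_3$ the follower's deceleration, and $d$ the leader's acceleration. Apply the cubic feedback
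$$u=x_3-x_3^2(x_1+x_2).\tag{4}$$
This is the inverse barrier state equation of [9], imposed on a state that the plant already has.

Suppose $x_3(0)>0$ and $x_1(0)x_3(0)\ge1$. Then $x_3$ stays positive. With $w=1/x_3$ and $\delta=x_1-w$, we get
$$\dot\delta=-\delta,\qquad\dot w=x_2+\delta,\qquad\ddot w=1/w+d-\delta.$$
The energy $V=\dot w^2/2+w-\ln w$ satisfies $\dot V=\dot w(1+d-\delta)\le CV$, so it is bounded on bounded intervals. Hence the solution is global and $x_1\ge w>0$ for every bounded disturbance.

Thus a polynomial feedback can do the work of a reciprocal term. The results below show that no quadratic polynomial does so for (3). They also show that no nonsingular static feedback does so if $d$ is moved to either of the other two equations.

### B. Lower Bounds

The first obstruction is the classical fact that large inputs dominate a locally bounded drift; see, e.g., [12]. It holds for the nonlinear plants of [1].

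**Lemma 1.** Consider $\dot x=f(x)+g(x)u+h(x)d$, with $f,g,h$ locally Lipschitz and $b$ continuous. Suppose a bounded input $d_0$ on $[0,1]$ steers $\dot x=h(x)d_0$ from $x_0$ into $\{b<0\}$. Then no nonsingular controller protects $(x_0,z_0)$, for any $z_0$.

*Proof.* Apply $d(t)=d_0(t/\sigma)/\sigma$ on $[0,\sigma]$. In the time $\tau=t/\sigma$, the closed loop is
$$dx/d\tau=h(x)d_0+\sigma(f+gk),\qquad dz/d\tau=\sigma a.$$
By continuous dependence on $\sigma$, we have $b<0$ at $\tau=1$ for small $\sigma>0$. ∎

Lemma 1 applies at every state of (1) when $r=1$. It also applies to both examples of [1]. In the cruise control example, take a negative constant velocity disturbance. In the aerial vehicle example, move the obstacle onto the vehicle.

For $r\ge2$ this argument gives nothing, because motion along $\operatorname{im}H$ leaves $b$ unchanged. We use instead a disturbance that grows at the fastest rate the feedback can match.

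**Theorem 1.** If a nonsingular static feedback with gauge $\lambda$ protects some state of (1), then
$$\operatorname{im}B\not\subset\operatorname{im}H\tag{5}$$
and
$$\int_1^\infty\frac{ds}{\lambda(s)^{r-1}}<\infty.\tag{6}$$
In particular, $r\ge2$.

*Proof.* Fix the feedback $k$ and any initial state $x_0$. When (5) or (6) fails, we construct a continuous disturbance on a compact interval that leads to $b<0$. Its extension by zero is a bounded disturbance.

Suppose (5) fails, so that $B=HG$ for some matrix $G$. Since $r<\infty$, the function $ce^{At}H$ is not identically zero on $[0,1]$. For large $M$, the input $\tilde d(t)=-M(ce^{A(1-t)}H)^\top$ therefore steers $\dot x=Ax+H\tilde d$ from $x_0$ to $b(x(1))<0$. The same trajectory solves the closed loop under $d(t)=\tilde d(t)-Gk(x(t))$.

Suppose next that (6) fails. Choose $d_*$ such that $h_*=Hd_*$ satisfies $cA^{r-1}h_*=1$. Put
$$F(x)=Ax+Bk(x),\qquad\Pi=I-h_*cA^{r-1},$$
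and choose $C_1>0$ with $\|\Pi F(x)\|\le C_1\langle x\rangle\lambda(\langle x\rangle)$. Let $\Lambda$ solve
$$\dot\Lambda=2C_1\Lambda\lambda(\Lambda),\qquad\Lambda(0)=2\langle x_0\rangle,$$
on its maximal interval $[0,T)$. Let $x$ solve
$$\dot x=\Pi F(x)-\beta\dot\Lambda h_*,\qquad x(0)=x_0,\qquad\beta=\frac1{2\|h_*\|}.$$
This is the closed loop under the continuous disturbance $d=-d_*\big(cA^{r-1}F(x)+\beta\dot\Lambda\big)$.

As long as $\langle x\rangle\le\Lambda$, we have
$$\tfrac{d}{dt}\langle x\rangle\le\|\dot x\|\le\dot\Lambda/2+\dot\Lambda/2.$$
So $\Lambda-\langle x\rangle$ never falls below its positive initial value, and $x$ exists on $[0,T)$.

Since $r\le m$ and $cA^{r-1}\Pi=0$, the $r$th derivative of $b(x(t))$ is $-\beta\dot\Lambda$. Hence, for a polynomial $\pi$ of degree less than $r$,
$$b(x(t))=\pi(t)-\frac{\beta}{(r-1)!}\int_0^t(t-s)^{r-1}\dot\Lambda(s)\,ds.\tag{7}$$
If $T=\infty$, then $\dot\Lambda\ge2C_1$ gives $b\to-\infty$.

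If $T<\infty$, then $\Lambda\to\infty$, and the time remaining when $\Lambda=\sigma$ is
$$\tau(\sigma)=\int_\sigma^\infty\frac{ds}{2C_1s\lambda(s)}\ge\frac{\ln2}{2C_1\lambda(2\sigma)}.$$
By monotone convergence, the integral in (7) tends to $\int_{\Lambda(0)}^\infty\tau(\sigma)^{r-1}d\sigma$. This is infinite because (6) fails.

In both cases $b(x(t_1))<0$ for some $t_1<T$, and we restrict $d$ to $[0,t_1]$. ∎

**Remark 2.** For $r=2$, the failure of (6) has the form of Nagumo's growth condition for second-order differential equations [13].

## IV. Nonsingular DRCBF

In this section (5) and (6) are assumed, except in Corollary 1. Thus $2\le r\le m$. We set $\varepsilon=1/m$.

### A. Construction and Safety

The inputs with $Bu\in\operatorname{im}H$ and those with $cA^{m-1}Bu=0$ form two proper subspaces of $\mathbb R^p$. Choose $u_*$ outside both, scaled so that $g_*=Bu_*$ satisfies $cA^{m-1}g_*=1$. Choose a row vector $l$ with $lH=0$ and $lg_*=1$, and define
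$$\xi(x)=lx+\xi_0,$$
where $\xi_0$ is a design parameter. The derivative of $\xi$ does not involve $d$. We use $\xi$ to store a reciprocal-like function of $b$.

We first replace $\lambda$ by a more regular function. Extend $\lambda$ by $\lambda(1)$ on $[0,1)$. For $s>0$, define
$$\omega(s)^{1-r}=\int_0^\infty\frac{t^\varepsilon}{(s+t)^{1+\varepsilon}}\,\lambda(t)^{1-r}\,dt,\tag{8}$$
$$a_0(s)=-\int_s^\infty\omega(t)^{1-r}dt,\qquad a_j(s)=s\,\omega(s)^{j+1-r},\quad j\in\mathbb N_{1:r-2}.$$

**Lemma 2.** These functions are smooth on $(0,\infty)$, and the following hold.

1. $\int_0^\infty\omega^{1-r}<\infty$ and $0\le s\omega'/\omega\le(1+\varepsilon)/(r-1)$.
2. For $s\ge1$, $\omega(s)\lesssim\lambda(s)$ and $s\lesssim\omega(s)^{r-1}\lesssim s^{1+\varepsilon}$.
3. $a_j'\ge m^{-2}\omega^{j+1-r}$ for $j\in\mathbb N_{0:r-2}$. As $s\to\infty$, $a_0\uparrow0$, and $a_j\uparrow\infty$ for $j\ge1$.

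*Proof.* By (6), the integral (8) converges and may be differentiated under the integral sign. Tonelli's theorem gives $\int_0^\infty\omega^{1-r}=\varepsilon^{-1}\int_0^\infty\lambda^{1-r}$. Differentiation gives
$$0\le-s(\omega^{1-r})'\le(1+\varepsilon)\omega^{1-r}.$$
This proves 1) and the bound $\omega^{r-1}\lesssim s^{1+\varepsilon}$.

Restricting (8) to $t\le s$ gives $\omega(s)^{1-r}\gtrsim\lambda(s)^{1-r}$. Monotonicity gives $s\,\omega(s)^{1-r}\le\int_0^\infty\omega^{1-r}$. This proves 2).

Part 3) is immediate for $j=0$. For $j\ge1$ it follows from
$$\frac{sa_j'}{a_j}\ge1-\frac{(r-2)(1+\varepsilon)}{r-1}=\frac{m-r+2}{m(r-1)}\ge m^{-2}.\qquad∎$$

On $\{\xi>0\}$, define the functions
$$\psi_j(x)=\vartheta_j(x)+a_j(\xi(x)),\qquad j\in\mathbb N_{0:r-2},$$
and the set
$$\mathcal S=\{x:\ \xi(x)\ge1,\ \psi_j(x)\ge0\text{ for all }j\in\mathbb N_{0:r-2}\}.\tag{9}$$
The set $\mathcal S$ is closed. Since $a_0<0$, it lies in $\{b>0\}$.

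The size of the correction will be the smooth function
$$N(x)=\sum_{j=1}^{r-1}\Big(\frac1{P_j(x)}+\frac1{Q(x)}\Big)^{-1},$$
where
$$P_j=\omega(\langle x\rangle)^{r-j}\big(1+\ln(1+e^{-\vartheta_j})\big),\qquad Q=\langle x\rangle\,\omega(\langle x\rangle).$$

**Lemma 3.** With constants that may depend on $\xi_0$, for all $x\in\mathbb R^n$,
$$\langle x\rangle\lesssim\omega(\langle x\rangle)^{r-1}\lesssim N(x)\lesssim\langle x\rangle\lambda(\langle x\rangle),\tag{10}$$
$$N(x)\lesssim\langle x\rangle^{1+\varepsilon}\Big(1+\sum_{j=1}^{r-1}\vartheta_j^-\Big).\tag{11}$$
For $x\in\mathcal S$ and $j\in\mathbb N_{1:r-1}$,
$$\omega(\xi)^{r-j}(1+\vartheta_j^-)\lesssim N(x).\tag{12}$$

*Proof.* The $j$th summand of $N$ lies between $\frac12\min\{P_j,Q\}$ and $\min\{P_j,Q\}$. Also,
$$1+s^-\le1+\ln(1+e^{-s})\le2+s^-.$$
By Lemma 2, bounding the summands by $Q$ gives the last inequality of (10). Bounding them by $P_j$ and using $\omega(\langle x\rangle)\ge\omega(1)$ gives (11).

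The first inequality of (10) is in Lemma 2. For the middle one, note that $P_1\ge\omega(\langle x\rangle)^{r-1}$. The ratio $Q/\omega(\langle x\rangle)^{r-1}$ equals $\langle x\rangle\ge1$ if $r=2$, and equals $a_1(\langle x\rangle)\ge a_1(1)$ if $r\ge3$.

Now let $x\in\mathcal S$. Since $\xi\lesssim\langle x\rangle$, part 1) of Lemma 2 gives $\omega(\xi)\lesssim\omega(\langle x\rangle)$. So the left side of (12) is $\lesssim P_j$. It remains to show that it is $\lesssim Q$. For $j=r-1$, use $1+\vartheta_j^-\lesssim\langle x\rangle$. For $j\le r-2$, the constraints $\psi_j\ge0$ and $\xi\ge1$ give $1+\vartheta_j^-\lesssim a_j(\xi)$, and
$$\omega(\xi)^{r-j}a_j(\xi)=\xi\omega(\xi)\lesssim Q.\qquad∎$$

Let $\rho:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\eta>0$, set
$$\chi(x)=1-\rho(\xi)\prod_{j=0}^{r-2}\rho(\psi_j/\eta)$$
where $\xi>0$, and set $\chi=1$ elsewhere. Then $\chi$ is smooth on $\mathbb R^n$. It equals $1$ outside $\mathcal S$ and wherever a constraint in (9) is active.

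By part 3) of Lemma 2, for each $M\ge0$ there is $R(M)\ge2$, independent of $\xi_0$, such that
$$b\ge3\eta,\qquad\vartheta_j\ge-M\ \ (j\in\mathbb N_{1:r-2}),\qquad\xi\ge R(M)\tag{13}$$
together imply $x\in\mathcal S$ and $\chi(x)=0$.

**Definition 4.** Given a nominal feedback $u_0$ and a gain $\gamma>0$, the *nonsingular DRCBF (nDRCBF) controller* is
$$k(x)=u_0(x)+u_*v(x),\qquad v(x)=\gamma\chi(x)N(x)\ge0.\tag{14}$$

**Theorem 2.** Assume (5) and (6). Let $u_0$ be smooth with $\|u_0(x)\|\lesssim\langle x\rangle$, let $\mathcal K\subset\{b>0\}$ be compact, and let $T_0>0$. Then $\eta$, $\xi_0$ and $\gamma$ can be chosen so that the following hold.

1. The feedback (14) is smooth on $\mathbb R^n$ and has gauge $\lambda$. Moreover, $\mathcal K\subset\mathcal S$ and $k=u_0$ near $\mathcal K$.
2. For every initial state and every bounded disturbance, the solution exists on $[0,\infty)$.
3. For every bounded disturbance, $\mathcal S$ is forward invariant, and every solution lies in $\mathcal S$ for all $t\ge T_0$.

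*Proof.* Choose $\eta$, then $M$, then $\xi_0$, so that (13) holds strictly on $\mathcal K$. With (10), this gives 1) for every $\gamma>0$.

*No finite escape.* Fix any $\gamma>0$, and suppose a solution has maximal interval $[0,T)$ with $T<\infty$. In this step, constants may depend on $\gamma$, the solution and the disturbance.

Let $Z(t)=\int_0^tv(x(s))\,ds$, which is nondecreasing, and let $\zeta=x-g_*Z$. Then $\dot\zeta=Ax+Bu_0(x)+Hd$, so Gronwall's inequality gives
$$\|\zeta(t)\|\le C\Big(1+\int_0^tZ(s)\,ds\Big).$$
If $Z$ were bounded, $x$ would be bounded, contradicting maximality. Thus $Z\uparrow\infty$. For $t'<t<T$ we have
$$\int_0^tZ\le TZ(t')+(T-t')Z(t),$$
so $\|\zeta\|=o(Z)$ as $t\to T$. It follows that
$$x/Z\to g_*,\qquad\xi/Z\to1,\qquad\vartheta_{m-1}/Z\to1.$$
In particular, $\vartheta_{m-1}\ge Z/2-C$ on $[0,T)$. Integrating (2) gives
$$\vartheta_j(x(t))\ge C^{-1}\int_0^t(t-s)^{m-2-j}Z(s)\,ds-C,\qquad j\in\mathbb N_{0:m-2}.\tag{15}$$
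Hence $\vartheta_0,\dots,\vartheta_{m-1}$ are bounded below.

Now (11) yields $\dot Z\le C(1+Z)^{1+\varepsilon}$. The function $(1+Z)^{-\varepsilon}$ therefore has derivative at least $-C$, and it tends to zero at $T$. So
$$1+Z(t)\ge C^{-1}(T-t)^{-m}.$$
Insert this into (15) with $j=0$. Since $\int_0^T(T-s)^{-2}ds=\infty$, monotone convergence gives $b(x(t))\to+\infty$.

Thus (13) holds near $T$ for a suitable $M$. Then $v=0$ near $T$, which contradicts $Z\uparrow\infty$. This proves 2).

*Invariance.* In the remaining steps, constants are independent of $\gamma$, the solution and the disturbance. We have $\dot\xi=l(Ax+Bu_0)+v$, and $|l(Ax+Bu_0)|\lesssim N$ by (10). For large $\gamma$, therefore,
$$\dot\xi\ge\gamma N/2>0\qquad\text{wherever }\chi=1.\tag{16}$$
This covers the constraint $\xi\ge1$.

At a point of $\mathcal S$ with $\psi_j=0$, combine (2), (12), (16) and part 3) of Lemma 2 to get
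$$\dot\psi_j=\vartheta_{j+1}+\alpha a_j(\xi)+a_j'(\xi)\dot\xi\ \ge\ -\vartheta_{j+1}^-+\alpha a_0(1)+\frac\gamma C(1+\vartheta_{j+1}^-).$$
For large $\gamma$, this is positive at all such points.

The derivatives of $\xi$ and $\psi_j$ are continuous functions of $x$ alone. At every point of $\mathcal S$, each active constraint is thus strictly increasing, and the solution stays in $\mathcal S$ for a further positive time. Since $\mathcal S$ is closed, it is forward invariant.

*Recovery.* Outside $\mathcal S$ we have $\chi=1$. Since $1+|\xi|\lesssim\langle x\rangle$, (10), (16) and part 1) of Lemma 2 give
$$\dot\xi\ge\frac\gamma C\,\omega(1+|\xi|)^{r-1}.$$
An interval spent outside $\mathcal S$ therefore has length at most
$$\frac C\gamma\int_{\mathbb R}\omega(1+|s|)^{1-r}ds.$$
The integral is finite, so this is less than $T_0$ for large $\gamma$. Global existence and invariance now give 3). ∎

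Theorems 1 and 2 solve Problem 1.

**Corollary 1.** Consider (1) with $r\le m<\infty$. A nonsingular controller with gauge $\lambda$ that protects some state exists if and only if (6) holds. Its least order is then zero if (5) holds, and one otherwise.

*Proof.* A dynamic controller is a static feedback for (1) extended by $\dot z=u'$. This extended plant has the same $m$ and $r$, so (6) is necessary by Theorem 1.

Assume (6). If (5) holds, apply Theorem 2. If (5) fails, Theorem 1 excludes order zero. In that case set $u=u_*z$ and $\dot z=u'$, with $z\in\mathbb R$ and $cA^{m-1}Bu_*\ne0$. The resulting plant has IRD $m+1$ and DRD $r$, and it satisfies (5). Theorem 2 applies to it. ∎

**Remark 3 (Role of the parameters).** The parameters $\eta$ and $\xi_0$ set the region where the nominal input is kept, and $\gamma$ sets the recovery time. None depends on $\mathcal D$. Using superlinear growth to obtain a uniform time is familiar from fixed-time stabilization [14]. Here $\xi$ is driven toward infinity, and (11) makes this escape slow enough that the plant becomes safe first.

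### B. Stabilization with nDRCBF

Theorem 2 does not assert that solutions are bounded. We now add stability. A single-input plant is *minimum phase* if all its zeros, the roots of
$$\det\begin{pmatrix}sI-A&-B\\c&0\end{pmatrix},$$
have negative real parts.

We use the following result of Sontag and Wang [15, Theorem 1]. A locally Lipschitz system $\dot x=F(x,d)$ is ISS if its origin is globally asymptotically stable for $d=0$ and, for some class $\mathcal K_\infty$ function $\kappa$, all solutions satisfy $\limsup_{t\to\infty}\|x(t)\|\le\kappa(\|d\|_\infty)$. The proof below also uses positivity of the chain (2), as in nonovershooting control [16].

**Theorem 3.** Assume (5) and (6), and let (1) be single-input and minimum phase with $b_0>0$. For every compact $\mathcal K\subset\{b>0\}$ and every $T_0>0$, there is a controller (14), with linear $u_0$, that satisfies the conclusions of Theorem 2 and makes the closed loop ISS.

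*Proof.* Rescale the input so that $u_*=1$. Choose $\alpha>0$ such that all zeros have real part less than $-\alpha$. Put $u_0=-c_mx$ and $A_0=A-Bc_m$. Then
$$c_jA_0=c_{j+1}-\alpha c_j\quad(j\le m-2),\qquad c_{m-1}A_0=-\alpha c_{m-1}.$$
The eigenvalues of $A_0$ are the zeros together with $-\alpha$, repeated $m$ times. With $E(t)=(1+t)^{m-1}e^{-\alpha t}$, we obtain
$$\|e^{A_0t}\|\lesssim E(t),\qquad c_je^{A_0t}B=\frac{t^{m-1-j}e^{-\alpha t}}{(m-1-j)!},\quad j\in\mathbb N_{0:m-1}.\tag{17}$$

Since $lB=1$, we have $le^{A_0t}B\ge1/2$ on some interval $[0,t_0]$ with $t_0>0$. Adding a multiple of $c$ to $l$ preserves $lH=0$ and $lB=1$. By (17), a large positive multiple ensures
$$le^{A_0t}B\gtrsim E(t),\qquad t\ge0.\tag{18}$$
Use this $l$, add the origin to $\mathcal K$, and fix the parameters as in Theorem 2.

*Decomposition.* Write $x=x^d+x^v$, where
$$\dot x^d=A_0x^d+Hd,\quad x^d(0)=x(0),\qquad\dot x^v=A_0x^v+Bv,\quad x^v(0)=0.$$
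For $j\in\mathbb N_{0:m-1}$, let $y_j=c_jx^v$. These signals are nonnegative and satisfy $\dot y_j=-\alpha y_j+y_{j+1}$, with $y_m:=v$.

Put $W=\sum_{j=0}^{m-1}(2/\alpha)^jy_j$. By (17), $W$ is bounded above and below by constant multiples of $\int_0^tE(t-s)v(x(s))\,ds$. Using (17), (18) and the equations for $y_j$, we get
$$\|x^v\|\lesssim W\lesssim lx^v,\qquad\vartheta_j(x)=\vartheta_j(x^d)+y_j,\qquad\dot W\le-\tfrac\alpha2W+Cv.\tag{19}$$

*Ultimate bound.* Let $\|d\|_\infty\le\mathcal D$. Then $\limsup\|x^d\|\le C_0\mathcal D$ for a fixed $C_0$, so $\|x^d\|\le C_0\mathcal D+1$ after some time $t_1$. Below, $C_{\mathcal D}$ may depend on $\mathcal D$ but not on the solution.

For $t\ge t_1$, (19) and (11) give
$$\vartheta_j\ge-C_{\mathcal D},\qquad\dot W\le C_{\mathcal D}(1+W)^{1+\varepsilon}.$$
Fix $t\ge t_1+1$ and set $\tau=(1+W(t))^{-\varepsilon}\le1$. Integrating the derivative of $(1+W)^{-\varepsilon}$ over $[t-\tau,t]$ gives
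$$1+W(t-\tau)\ge(1+W(t))/C_{\mathcal D}.$$
Since $v\ge0$,
$$y_0(t)\ge e^{-\alpha\tau}\sum_{j=0}^{m-1}\frac{\tau^j}{j!}y_j(t-\tau)\gtrsim\tau^{m-1}W(t-\tau)\ge\frac{(1+W(t))^{1/m}}{C_{\mathcal D}}-1.$$
Together with (19), this shows that large $W$ forces both $b$ and $\xi$ to be large.

By (13), there is therefore a level $W_{\mathcal D}$ such that $v=0$ whenever $t\ge t_1+1$ and $W\ge W_{\mathcal D}$. The last inequality of (19) gives $\limsup W\le W_{\mathcal D}$. Hence
$$\limsup\|x\|\le C_0\mathcal D+CW_{\mathcal D}.$$

*Small disturbances.* For small $\mathcal D$, the state $x^d$ eventually stays in a neighborhood of the origin on which (13) holds. By (19), adding $x^v$ decreases neither $\xi$ nor any $\vartheta_j$. So (13) also holds at $x$, and $v$ eventually vanishes. Thus $\limsup\|x\|\le C_0\mathcal D$.

The supremum of $\limsup\|x\|$ over all initial states and all $\|d\|_\infty\le\mathcal D$ is therefore finite, nondecreasing in $\mathcal D$, and $O(\mathcal D)$ near zero. So it has a class $\mathcal K_\infty$ majorant. For $d=0$, all solutions converge to the origin, which is stable because $v=0$ near it. The cited theorem gives ISS. ∎

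## V. Examples

**Example 1 (Integrator chains).** Consider a chain of $m$ integrators with $b=x_1$ and a scalar disturbance in the $r$th equation. Corollary 1, with $\lambda(s)=s^{\theta-1}$ and $\theta\ge1$, gives the following classification.

| Disturbance channel | Least order of a nonsingular controller | Possible growth exponents |
|---|---|---|
| $r=1$ | none exists | none |
| $2\le r<m$ | $0$ | $\theta>r/(r-1)$ |
| $r=m\ge2$ | $1$ | $\theta>r/(r-1)$ |

For static feedback, a disturbance in an interior channel is thus easier to reject than a matched one. At the critical exponent, growth $s^{r/(r-1)}\ln^\mu(es)$, with $\mu\ge0$, is possible exactly when $\mu>1/(r-1)$. For (3), the least degree of a protecting polynomial feedback is three, attained by (4).

**Example 2 (Nonlinear plants).** With one controller state, the qualitative conclusion extends to strict-feedback plants
$$\dot x_i=f_i(x_1,\dots,x_i)+x_{i+1}+h_i(x_1,\dots,x_i)d,\qquad i\in\mathbb N_{1:n},$$
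where $n\ge2$, $x_{n+1}=u$, $b=x_1$, and all functions are smooth. We make no growth claim here.

Suppose $h_1$ never vanishes and all $h_i$ grow at most linearly. Then $\dot x=h(x)d$ can move $x_1$ to a negative value without escape. By Lemma 1, no nonsingular controller protects any state.

Suppose instead that $h_1\equiv0$. We combine a barrier state [9] with nonlinear damping [17]. Put $\delta=x_1-e^z-1$ and
$$\dot z=e^{-z}\big(f_1+x_2+\gamma(\delta+\delta^3)\big).$$
Then $\dot\delta=-\gamma(\delta+\delta^3)$, so $|\delta(t)|\le(2\gamma t)^{-1/2}$.

Set $w_1=z$. Writing $\dot w_i=F_i+G_id$, define $w_{i+1}=F_i+(1+\|G_i\|^2)w_i$. By induction, for $2\le i\le n+1$, the function $w_i$ equals $e^{-z}x_i$ plus a smooth function of $(z,x_1,\dots,x_{i-1})$. So $(\delta,w_1,\dots,w_n)$ are global coordinates, and $w_{n+1}=0$ defines a smooth input $u$.

Young's inequality gives
$$\tfrac d{dt}w_i^2\le-w_i^2+w_{i+1}^2+\|d\|^2/2.$$
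By downward induction on $i$, all solutions are global and bounded. The closed set $\{x_1\ge e^z\}=\{\delta\ge-1\}$ is invariant, lies in $\{b>0\}$, and is reached from every state by time $1/(2\gamma)$. Any plant state with $x_1>0$ is protected by choosing $z(0)\le\ln x_1(0)$.

## VI. Conclusion

For linear plants with one affine constraint and $r\le m$, the singularity of the rDRCBF can be removed exactly when $r\ge2$. Static feedback suffices exactly when, in addition, the disturbance cannot cancel every input. The required growth is given by $\int^\infty\lambda^{1-r}<\infty$, with critical exponent $r/(r-1)$. Whenever a nonsingular controller protects one initial state, a smooth one with the same gauge recovers safety from every state by a prescribed time. Several simultaneous constraints, measurement errors and an exact criterion for general nonlinear plants are not treated here.
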